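\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Es}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{A common-eigenvector proof of LQR-based synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Tuna states that identical, stabilizable, continuous-time
linear systems synchronize under a Riccati gain over any fixed
connected directed network, once the gain is scaled according to the
distance of the nonzero eigenvalues of the coupling matrix from the
imaginary axis. A short proof of the full theorem, including the
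formula for the common trajectory, is given. It examines a single
eigenvector shared by the closed loop and the coupling. No change of
coordinates, triangular form, Kronecker product, or Lyapunov function
for the network is needed. The dual theorem, on detectable systems with
output coupling, follows in the same way.
\end{abstract}

\section{Introduction}
Systems that exchange relative information are often required to settle
on a common trajectory. A basic design question is whether a gain
computed for one system can achieve this for a whole network. For
identical systems $\dot x=Ax+Bu$ with $(A,\,B)$ stabilizable, Tuna
\cite{tuna08} showed that the gain of a linear quadratic regulator
(LQR) can. Multiplied by $\max\{1,\,\delta^{-1}\}$, it synchronizes
every fixed connected directed network whose coupling matrix has its
nonzero eigenvalues at least $\delta>0$ away from the imaginary axis.
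Gains of this type have since become standard \cite{zhang11,zaupa24}.

The difficulty is that the coupling matrix may have complex eigenvalues
and need not be diagonalizable. We know of two ways of dealing with
this. (i) One brings the coupling matrix to Schur or Jordan form, lifts
the transformation to the network by Kronecker products, and studies
the diagonal blocks. This approach, which goes back at least to
\cite{pecora98,fax04}, is taken in \cite{tuna08} and in later work such
as \cite{li10,zhang11}. A particularly compact version is
\cite[Theorem~1]{xia15}. (ii) One solves a Lyapunov equation or
inequality for the graph \cite{zhang15,panteley20} and combines the
solution with a quadratic form for the individual system. See
\cite{chen18} for a brief account of this combination under stronger
assumptions. Both approaches construct an auxiliary matrix that handles
all the modes of the network at once.

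In this note we show that no such matrix is needed. If the states of
the systems solve the closed-loop equations, then so do their relative
measurements; in other words, the closed loop commutes with the
coupling. Each eigenvalue of the error dynamics therefore has an
eigenvector on which the coupling acts as a scalar. We write this
eigenvector as a matrix with one column per system. One of its rows
locates the scalar, and one of its columns, inserted in the Riccati
equation, shows that the eigenvalue is stable.

The ingredients are classical. That commuting operators share an
eigenvector is the first step of simultaneous triangularization
\cite[Section~1.3]{horn13}, and commutation of left and right
multiplications is a familiar tool for Sylvester equations
\cite{bhatia97}. Measuring the error from a weighted average appears in
\cite{lu06}. Our lemma is the maximum-modulus argument of Gershgorin
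and Taussky \cite{taussky49}, and our last inequality is the Riccati
computation of \cite[Lemma~1]{tuna08}, carried out on one vector. The
contribution is the observation that a common eigenvector can replace
the entire decomposition of the network. We have not seen the theorem
proved this way.

Section~\ref{sec:notation} fixes notation and
Section~\ref{sec:problem} describes the problem.
Section~\ref{sec:main} contains the proof and compares it with the two
approaches above. Section~\ref{sec:dual} treats output coupling.

\section{Notation and definitions}\label{sec:notation}
We write $|\cdot|$ for the Euclidean norm, $I_n$ for the $n\times n$
identity, and $\one\in\Real^p$ for the all-ones vector. Superscripts
$T$ and $H$ stand for transposition without and with complex
conjugation. A pair $(A,\,B)$ of real matrices is {\em stabilizable}
if, for some real $K$, every eigenvalue of $A-BK$ has negative real
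part. In that case $(B^T,\,A^T)$ is called {\em detectable}.

The graph of $\Gamma=[\gamma_{ij}]\in\Real^{p\times p}$ has nodes
$1,\,\ldots,\,p$ and an arc from $i$ to $j$ whenever $\gamma_{ij}>0$. A
{\em root} is a node that can be reached from every other node along a
directed path. As in \cite{tuna08}, we call $\Gamma$ {\em connected} if
its off-diagonal entries are nonnegative, $\Gamma\one=0$, and its graph
has a root. For connected $\Gamma$ there is exactly one $r\in\Real^p$
with
\begin{equation}\label{eqn:r}
r^T\Gamma=0\,,\qquad r^T\one=1\,;
\end{equation}
see the Appendix. We let $\lambda_2(\Gamma)$ be a nonzero eigenvalue of
$\Gamma$ whose real part is smallest in absolute value.\footnote{For
$p=1$ there is none, and conditions on $\lambda_2(\Gamma)$ are
understood to be vacuous.}

Trajectories $x_1(\cdot),\,\ldots,\,x_p(\cdot)$ {\em synchronize to}
$\bar x(\cdot)$ if each difference $x_i(t)-\bar x(t)$ tends to zero as
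$t\to\infty$.

\section{Problem statement}\label{sec:problem}

\subsection{Systems under study}
The network consists of the systems
\begin{equation}\label{eqn:system}
\dot x_i=Ax_i+Bu_i\,,\qquad
z_i=\sum_{j=1}^p\gamma_{ij}(x_j-x_i)\,,\qquad i=1,\,\ldots,\,p\,,
\end{equation}
with $A\in\Real^{n\times n}$ and $B\in\Real^{n\times m}$. System $i$
computes its input $u_i$ from the relative measurement $z_i$ alone.

\subsection{Assumptions made}
Let $\delta>0$ be given. The hypotheses are those of
\cite[Theorem~1]{tuna08}.

\medskip
{\bf (A1)} $(A,\,B)$ is a stabilizable pair.

{\bf (A2)} $\Gamma$ is connected and
$-\re(\lambda_2(\Gamma))\geq\delta$.

\medskip\noindent
By (A2), every nonzero eigenvalue $\lambda$ of $\Gamma$ satisfies
$|\re(\lambda)|\geq\delta$.

\subsection{Objectives}
We want to prove that the feedback of \cite{tuna08}, which depends only
on $A$, $B$, and $\delta$, synchronizes \eqref{eqn:system} for every
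$p$ and every $\Gamma$ satisfying (A2), and to identify the common
trajectory.

\section{Main result}\label{sec:main}
The gain is defined through a standard result of optimal control
\cite{sontag98}: under (A1), exactly one real matrix $P=P^T>0$
satisfies
\begin{equation}\label{eqn:riccati}
A^TP+PA+I_n-PBB^TP=0\,.
\end{equation}
We also take for granted two textbook facts about a linear operator $F$
on a nonzero finite-dimensional complex vector space: $F$ has an
eigenvector, and if all its eigenvalues have negative real parts, then
all solutions of $\dot X=F(X)$ tend to zero. What we need from the
graph is the following.

\begin{lemma}\label{lem:graph}
Let $\Gamma$ be connected. If $\Gamma v=\lambda v$ with
$0\neq v\in\Complex^p$ and $\re(\lambda)\geq0$, then $v$ is a multiple
of $\one$.
\end{lemma}

\begin{proof}
Fix a root $k$. Scale $v$ so that $v_i=1=\max_j|v_j|$ for some $i$.
Then
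\[
\lambda=\sum_{j\neq i}\gamma_{ij}(v_j-1)\,.
\]
Since $|v_j|\leq1$, each term is either zero or has negative real part.
As $\re(\lambda)\geq0$, all terms are zero. So $\lambda=0$, and $v_j=1$
whenever there is an arc from $i$ to $j$. Repeating this along a path
to the root gives $v_k=1$. In particular, no nonzero null vector of
$\Gamma$ vanishes at $k$. The null vector $v-\one$ does vanish there,
so $v=\one$.
\end{proof}

We can now prove the theorem.

\begin{theorem}[Tuna \cite{tuna08}]\label{thm:main}
Assume (A1) and (A2). Let $K:=B^TP$, with $P$ from
\eqref{eqn:riccati}, and $c:=\max\{1,\,\delta^{-1}\}$. Then, for all
initial conditions, the solutions of \eqref{eqn:system} under
$u_i=cKz_i$ synchronize to
\[
\bar x(t):=e^{At}\sum_{j=1}^p r_jx_j(0)\,,
\]
where $r$ is given by \eqref{eqn:r}.
\end{theorem}

\begin{proof}
Let $X:=[x_1\ \cdots\ x_p]$. Then $[z_1\ \cdots\ z_p]=X\Gamma^T$, and
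the closed loop is
\begin{equation}\label{eqn:loop}
\dot X=F(X):=AX+cBKX\Gamma^T.
\end{equation}
Since $\Gamma\one=0$, the error $X-\bar x\one^T$ also solves
\eqref{eqn:loop}. By \eqref{eqn:r} it starts in
\[
\Es:=\{E\in\Complex^{n\times p}:Er=0\}\,,
\]
which is invariant under $F$ because $F(E)r=AEr$. It thus suffices to
show that every eigenvalue $\mu$ of $F$ on $\Es$ has negative real
part.

Let $\U\subset\Es$ be the eigenspace of $\mu$. Since
$F(E\Gamma^T)=F(E)\Gamma^T$ and $E\Gamma^Tr=0$, the map
$E\mapsto E\Gamma^T$ sends $\U$ into itself, and so has an eigenvector
there. Hence there are $E\neq0$ and $\lambda\in\Complex$ with
\begin{equation}\label{eqn:common}
Er=0\,,\qquad E\Gamma^T=\lambda E\,,\qquad (A+c\lambda BK)E=\mu E\,.
\end{equation}

Take a nonzero {\em row} $v^T$ of $E$. Then $\Gamma v=\lambda v$, and
$v$ is not a multiple of $\one$ because $r^Tv=0$. Lemma~\ref{lem:graph}
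gives $\re(\lambda)<0$, so $c\re(\lambda)\leq-c\delta\leq-1$ by (A2).

Take a nonzero {\em column} $\xi$ of $E$. Multiply
$\mu\xi=(A+c\lambda BK)\xi$ on the left by $2\xi^HP$, take real parts,
and use \eqref{eqn:riccati}:
\begin{align}
2\re(\mu)\,\xi^HP\xi
&=\xi^H(A^TP+PA)\xi+2c\re(\lambda)|K\xi|^2\nonumber\\
&=-|\xi|^2+\bigl(1+2c\re(\lambda)\bigr)|K\xi|^2<0\,.\label{eqn:sign}
\end{align}
Since $P>0$, we conclude that $\re(\mu)<0$.
\end{proof}

Repeated eigenvalues and Jordan blocks require no attention: the common
eigenvectors need not span $\Es$, since one for each $\mu$ is enough.
Also, \eqref{eqn:sign} needs only $c\geq1/(2\delta)$, so the same proof
gives the smaller coupling threshold known from \cite{zhang11}.

Let us compare this proof with the two approaches of the Introduction.
All three rely on the spectrum of $\Gamma$, the Riccati equation, and
the eigenvalue test for stability. They differ in how they pass from
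one system to the network.

The proof in \cite{tuna08} chooses a triangularizing matrix for
$\Gamma$ whose first column is $\one$ and whose inverse has first row
$r^T$. It lifts this matrix to the network, identifies the resulting
block structure, applies a complex Lyapunov criterion to the diagonal
blocks, and transforms back to find $\bar x$. The spectrum of $\Gamma$
is obtained there from a convergence theorem for consensus dynamics
\cite{moreau04}. The version in \cite{xia15} uses two changes of
coordinates, the second to Jordan form, and quotes the spectral facts.

For approach (ii) to give the full theorem, one represents $\Gamma$ on
$\{v:r^Tv=0\}$ by a real matrix $\tilde\Gamma$ of order $p-1$. The
converse Lyapunov theorem, applied to $c\tilde\Gamma+\frac12I_{p-1}$,
supplies a matrix $Q>0$. One then differentiates the quadratic form
given by the Kronecker product $Q\otimes P$ along the reduced dynamics,
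checks the definiteness of the products that appear, and invokes
Lyapunov's direct theorem.

In the proof above, the whole passage is the short paragraph leading to
\eqref{eqn:common}, and its only tool is the existence of an
eigenvector.

\section{Dual problem}\label{sec:dual}
Suppose now that the systems are fully actuated but exchange only
outputs:
\begin{equation}\label{eqn:dual}
\dot x_i=A^Tx_i+u_i\,,\qquad y_i=B^Tx_i\,,\qquad
z_i=\sum_{j=1}^p\gamma_{ij}(y_j-y_i)\,.
\end{equation}

\begin{theorem}[Tuna \cite{tuna08}]
Let $(B^T,\,A^T)$ be detectable and assume (A2). Let $L:=PB$, with $P$
from \eqref{eqn:riccati}, and $c:=\max\{1,\,\delta^{-1}\}$. Then, for
all initial conditions, the solutions of \eqref{eqn:dual} under
$u_i=cLz_i$ synchronize to
\[
\bar x(t):=e^{A^Tt}\sum_{j=1}^p r_jx_j(0)\,,
\]
where $r$ is given by \eqref{eqn:r}.
\end{theorem}

\begin{proof}
With $K=B^TP$ we have $LB^T=(BK)^T$, so the closed loop is
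\eqref{eqn:loop} with $A$ and $BK$ transposed. Before its last
paragraph, the proof of Theorem~\ref{thm:main} uses no property of
these two matrices. It therefore shows that each eigenvalue $\mu$ of
the closed loop on $\Es$ is an eigenvalue of $(A+c\lambda BK)^T$ for
some $\lambda$ with $c\re(\lambda)\leq-1$. Then $\mu$ is also an
eigenvalue of $A+c\lambda BK$, and \eqref{eqn:sign}, applied to a
corresponding eigenvector $\xi$, gives $\re(\mu)<0$.
\end{proof}

\section{Conclusion}
We have reproved Tuna's synchronization theorem and its dual under
their original hypotheses, with the same gains and the same common
trajectories. Because the closed loop commutes with the coupling, each
eigenvalue of the error dynamics can be tested on a common eigenvector.
A row of that eigenvector accounts for the graph and a column accounts
for the individual system, so the network never has to be decomposed.

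\appendix
\section{Proof of a fact}
The following standard fact shows that $\bar x$ is well defined.

\begin{fact}
If $\Gamma$ is connected, then \eqref{eqn:r} has exactly one solution
$r\in\Real^p$.
\end{fact}

\begin{proof}
If $w_i$ is a largest entry of $w\in\Real^p$, then
$(\Gamma w)_i=\sum_{j\neq i}\gamma_{ij}(w_j-w_i)\leq0$. So $\one$ is
not in the range of $\Gamma$, and some vector orthogonal to that range
is not orthogonal to $\one$. Scaling it gives $r$. By
Lemma~\ref{lem:graph} the null space of $\Gamma$, and hence that of
$\Gamma^T$, is one-dimensional, which gives uniqueness.
\end{proof}

\end{document}
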